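# LOCAL STRUCTURE OF FEASIBLE SETS WITHOUT NONDEGENERACY: LIPSCHITZ COORDINATES IN $\mathbb R^n$ AND UNDER POINTWISE CONSTRAINTS IN $L^q$

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Robinson proved that, near a nondegenerate point, the solution sets of finitely many perturbed smooth equations over a closed convex set $C\subset\mathbb R^n$ are all diffeomorphic to one convex set. We show that his weaker condition of regularity is necessary and sufficient for the same statement, for all smooth perturbations, with bi-Lipschitz coordinates that are also Lipschitz in the parameter. This holds for every closed convex $C$ with nonempty relative interior, hence for every one in $\mathbb R^n$. It also holds when $C$ consists of the functions in $L^q$ on $[0,1]$, $1\le q<\infty$, with values in a fixed closed convex subset of $\mathbb R^d$. It fails for some convex sets in Hilbert space. We also characterize the cases in which the coordinates can be made smooth. Finally, if the set of values is compact and the equations and their derivatives are weak-to-norm continuous, then regularity at every feasible point makes the entire perturbed feasible sets bi-Lipschitz equivalent.

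## 0. Introduction.

Our subject is the constraint system

$$h(x,p)=0,\qquad x\in C\cap\Omega. \tag{0.1}$$

Here $C$ is a closed convex set and $\Omega$ an open set in a real Banach space $X$. The parameter $p$ ranges over an open subset $\Pi$ of another Banach space, and $h:\Omega\times\Pi\to\mathbb R^m$ is $C^r$, with $m,r\ge1$. Write $F(p)$ for the solution set, fix $x_0\in F(p_0)$, and put

$$D=h_x(x_0,p_0),\qquad \Lambda=(C-x_0)\cap\ker D .$$

The point $x_0$ is *regular* [11] if $0\in\operatorname{int}D(C-x_0)$. It is *nondegenerate* [12] if there is a subspace $L$, with $D(L)=\mathbb R^m$, such that small translations along $L$ keep the points of $C$ near $x_0$ inside $C$. The second condition is much stronger; for instance, it excludes every extreme point of $C$. For $X=\mathbb R^n$ and nondegenerate $x_0$, Robinson [12, Th. 2.2] showed that the part of $F(p)$ near $x_0$ is $C^r$ diffeomorphic to the part of $\Lambda$ near the origin, for all $p$ near $p_0$.

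We shall replace nondegeneracy by regularity for sets of two types.

**Type I.** $C$ has an interior point relative to its closed affine hull. Every nonempty closed convex set in $\mathbb R^n$ is of this type.

**Type II.** $X=L^q([0,1];\mathbb R^d)$ with $1\le q<\infty$, and $C=\{x\mid x(t)\in S\text{ a.e.}\}$ for a nonempty closed convex set $S\subset\mathbb R^d$. These are the usual sets of admissible controls. Unless $S$ is affine, they have no relative interior.

Section 1 constructs nonlinear motions of $C$ to take the place of translations along $L$. Section 2 uses them to prove the main result, Theorem 2.2: at a regular point, the sets $F(p)$ are locally bi-Lipschitz copies of the same set $\Lambda$. Regularity is necessary for this, and some restriction on $C$ is necessary too. The loss of differentiability cannot in general be avoided. Theorem 2.3, which contains Robinson's theorem, says exactly when it can. Section 3 treats bounded controls and, under a weak continuity assumption, passes from neighborhoods to entire feasible sets.

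The smooth theory was carried further by Robinson [13] for polyhedral sets and by Bonnans and Shapiro [2] for cone reducible sets, still under nondegeneracy conditions. Without such conditions, the closest result is that of Guddat, Jongen and Rückmann [4]. They showed that a compact set in $\mathbb R^n$, defined by finitely many smooth equations and inequalities, is stable up to homeomorphism exactly when the Mangasarian–Fromovitz condition holds on it; [5] treats semi-infinite systems. For a single set in $\mathbb R^n$, Lewis, Nicolae and Tian [6] obtain nearly straight feasible paths from regularity. Lytchak [7] shows that a set of positive reach is $C^{1,1}$ equivalent to a convex body, which depends on the set, near points where its tangent cone has full dimension.

The arguments of [4, 5, 6] use a direction pointing into a relative interior. Our treatment of type I adapts that idea, together with the representation of a set as a Lipschitz epigraph [14]. The principal novelty lies in type II, where there is no such direction, and in the global theorem for that type.

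## 1. Motions.

We write $B$ for the closed unit ball of the space in question, $|\cdot|$ for the Euclidean norm and the associated matrix norm, and $\mu$ for Lebesgue measure. An *isomorphism* between measurable sets is a map that, after null sets are discarded, is bijective, and is measurable and measure preserving in both directions.

In this section $D:X\to\mathbb R^m$ is any bounded linear operator. We call $x\in C$ *regular for $D$* if $0\in\operatorname{int}D(C-x)$. By separation in $\mathbb R^m$, this means that

$$\text{for each }\lambda\ne0\text{ there is }c\in C\text{ with }\langle\lambda,D(c-x)\rangle>0. \tag{1.1}$$

**DEFINITION 1.1:**

A *$D$-motion* of $C$, with *speed* $\omega:C\to[0,1]$ and constants $\rho,\kappa>0$, is a family of bijections $\Xi_z:C\to C$, for $z\in\rho B\subset\mathbb R^m$, such that $\Xi_0$ is the identity,

$$D\,\Xi_z(x)=Dx+\omega(x)z, \tag{1.2}$$

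and $\omega(x)$, $\Xi_z(x)$ and $\Xi_z^{-1}(x)$ are $\kappa$-Lipschitz functions of $(x,z)$ for the norm $\|x\|+|z|$.

The constant $\rho$ may always be decreased. Our aim is to find a motion whose speed is positive at a given regular point. For type I we shall need some uniformity in $D$ as well.

**PROPOSITION 1.2:**

*Let $C$ be of type I and let $x_0$ be regular for $D$. There are constants $\rho,\kappa$ and a function $\chi$, with $\chi(x_0)=1$, such that every $D'$ sufficiently near $D$ has a $D'$-motion with speed $\chi$ and constants $\rho,\kappa$. Moreover, $\Xi_z(x)$ and $\Xi_z^{-1}(x)$ can be taken continuous in $(x,z,D')$.*

**PROOF:**

After translating, and restricting to the closed affine hull, we may suppose that $x_0=0$ and that $C$ has an interior point $c$. By regularity $D$ has a right inverse $R$, and there are $t>0$ and $c'\in C$ with $Dc'=-tDc$. Then $e=(tc+c')/(1+t)$ satisfies $De=0$ and $e+3\delta B\subset C$ for some $\delta>0$. For $D'$ near $D$ put

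$$R'=R(D'R)^{-1},\qquad e'=e-R'D'e .$$

Then $D'R'=I$ and $D'e'=0$, and we may assume that $\|R'\|\le2\|R\|$ and $\|e'-e\|\le\delta$.

Let $\Phi$ be the set of linear functionals $f$ of norm one for which $s(f):=\sup_Cf\le\delta$. We have $s(f)\ge0$ because $0\in C$. Since $e'+2\delta B\subset C$, each $f\in\Phi$ has $f(e')\le-\delta$. Define

$$\sigma(x)=\sup_{f\in\Phi}\frac{f(x)-s(f)}{|f(e')|},$$

with $\sigma=0$ if $\Phi$ is empty. This function is $\delta^{-1}$-Lipschitz in $x$ and continuous in $(x,e')$, and it is nonpositive on $C$. If $x\in\delta B\setminus C$, separation gives an $f$ of norm one with $s(f)<f(x)\le\delta$, so that $\sigma(x)>0$. Thus

$$C\cap\delta B=\{x\in\delta B\mid\sigma(x)\le0\}. \tag{1.3}$$

For $a\in X$ put

$$H_a(x)=x+a+[\sigma(x+a)-\sigma(x)]e'.$$

If $\Phi$ is not empty, then $\sigma(x+te')=\sigma(x)-t$ for all real $t$, and substitution gives

$$\sigma\circ H_a=\sigma,\qquad H_a\circ H_b=H_{a+b}.$$

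These identities are obvious if $\Phi$ is empty. Also, $H_a(x)$ has a Lipschitz constant $\kappa_0$ in $(x,a)$ that does not depend on $D'$.

Choose $\rho$ with $2\kappa_0\|R\|\rho\le\delta/4$, and set

$$\chi(x)=\max\{0,\,1-2\|x\|/\delta\},\qquad \Xi_z(x)=H_{\chi(x)R'z}(x).$$

Then $D'\Xi_z(x)=D'x+\chi(x)z$. The equation $\Xi_z(x)=y$ holds exactly when $x=H_{-tR'z}(y)$ for some $t\in[0,1]$ satisfying

$$t=\chi(H_{-tR'z}(y)).$$

As a function of $t$, the right side is a contraction of $[0,1]$ with constant $1/2$. Its fixed point is therefore unique, Lipschitz in $(y,z)$ uniformly in $D'$, and continuous in $(y,z,D')$. So $\Xi_z$ is a bijection of $X$ with the required Lipschitz and continuity properties.

If $\chi(x)=0$, then $\Xi_z(x)=x$. Otherwise $x$ and $\Xi_z(x)$ both lie in $\delta B$ and have the same value of $\sigma$. By (1.3), one belongs to $C$ exactly when the other does. Hence $\Xi_z$ restricts to a bijection of $C$. ∎

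An example shows what can be done when there is no interior. Let $C$ be the nonnegative cone of $L^q$, let $x_0=0$, and let $Dx=\int_0^{1/2}x-\int_{1/2}^1x$. A homeomorphism of the half-line fixes its endpoint, so we cannot move $x_0$ by applying one to each value separately. However, the pair $(x(t),x(t+\frac12))$ ranges over a quadrant. There we can shift the difference of the two coordinates while keeping their minimum fixed. The general construction links finitely many instants in this way, chosen much as one chooses a packet of needle variations in [9].

For the rest of this section let $C$ be of type II. Then

$$Dx=\int_0^1G(t)x(t)\,dt$$

for an integrable $m\times d$ matrix function $G$. A *list* $\ell$ is a finite sequence of pairs $(G_i,u_i)$, $1\le i\le k$, where $G_i$ is an $m\times d$ matrix and $u_i\in S$. We call it *regular* if

$$\text{for each }\lambda\ne0\text{ there are }i\text{ and }v\in S\text{ with }\langle\lambda,G_i(v-u_i)\rangle>0. \tag{1.4}$$

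By (1.1), the point $(u_1,\dots,u_k)\in S^k$ is then regular for the block matrix $[G_1\cdots G_k]$, and Proposition 1.2 applies to $S^k$. We fix a *tolerance* $\varepsilon(\ell)>0$ so small that the proposition covers every $[G'_1\cdots G'_k]$ with $\max_i|G'_i-G_i|\le\varepsilon(\ell)$, and that $\chi(v)\ge\frac12$ whenever $\max_i|v_i-u_i|\le\varepsilon(\ell)$. For $x\in C$ put

$$T_i(x)=\{t\mid |G(t)-G_i|\le\varepsilon(\ell),\ |x(t)-u_i|\le\varepsilon(\ell)\}.$$

**LEMMA 1.3:**

*Let $\ell$ be a regular list of length $k$, and let $\tau_1,\dots,\tau_k$ be isomorphisms of an interval $I$ onto pairwise disjoint subsets of $[0,1]$. Then $C$ has a $D$-motion whose speed satisfies*

$$\omega(x)\ge\tfrac12\,\mu\Big(\bigcap_{i=1}^k\tau_i^{-1}T_i(x)\Big)\qquad\text{for all }x\in C. \tag{1.5}$$

**PROOF:**

Let $E$ be the set of $t\in I$ such that $|G(\tau_it)-G_i|\le\varepsilon(\ell)$ for all $i$. For $t\in E$, let $\xi^t_z$ be the motion of $S^k$ that Proposition 1.2 assigns to $\hat G(t)=[G(\tau_1t)\cdots G(\tau_kt)]$. For $x\in C$ write $\hat x(t)=(x(\tau_1t),\dots,x(\tau_kt))$. Define $y=\Xi_z(x)$ by

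$$\hat y(t)=\xi^t_z(\hat x(t))\quad(t\in E),\qquad y=x\ \text{ outside }\textstyle\bigcup_i\tau_i(E).$$

This is unambiguous because the sets $\tau_i(E)$ are disjoint. The continuity assertion of Proposition 1.2 makes $y$ measurable. As $y-x$ is bounded and $y$ has values in $S$, we have $y\in C$. The same formula with $(\xi_z^t)^{-1}$ defines the inverse map.

The pointwise Lipschitz constants do not depend on $t$, and $\mu(E)\le1$. Minkowski's inequality therefore shows that both maps are Lipschitz in $(x,z)$ for the $L^q$ norm. Finally,

$$Dy-Dx=\int_E\hat G(t)[\hat y(t)-\hat x(t)]\,dt=\omega(x)z,\qquad\omega(x):=\int_E\chi(\hat x(t))\,dt .$$

The function $\omega$ is Lipschitz for the $L^1$ norm, hence for the $L^q$ norm. The intersection in (1.5) is contained in $E$, and on it $\chi(\hat x(t))\ge\frac12$. ∎

**PROPOSITION 1.4:**

*If $C$ is of type II and $x_0$ is regular for $D$, then $C$ has a $D$-motion with $\omega(x_0)>0$.*

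**PROOF:**

Let $\mathcal R$ be the essential range of $t\mapsto(G(t),x_0(t))$. It contains almost all values of that function. Given a unit vector $\lambda$, (1.1) provides $c\in C$ such that $\langle\lambda,G(t)(c(t)-x_0(t))\rangle>0$ on a set of positive measure. Hence there are $(G',u')\in\mathcal R$ and $v\in S$ with $\langle\lambda,G'(v-u')\rangle>0$. This inequality persists for nearby $\lambda$. By compactness of the unit sphere there is thus a regular list $\ell$, of some length $k$, with all its entries in $\mathcal R$.

By the definition of $\mathcal R$, each $T_i(x_0)$ has positive measure. Since $\mu$ has no atoms, we can successively choose pairwise disjoint subsets of these sets, each of measure $a=k^{-1}\min_i\mu(T_i(x_0))$. Each subset is the image of $[0,a]$ under an isomorphism. Lemma 1.3 now gives a motion with $\omega(x_0)\ge a/2$. ∎

## 2. Local structure under regularity.

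We next use a motion to carry the solutions of one equation to those of another. The following lemma takes over the role that the implicit-function theorem has in [12].

**LEMMA 2.1:**

*Let $\Xi$ be a $D$-motion with constants $\rho,\kappa$, and let $\alpha\ge8\kappa^2\rho$. Let $Z\subset N\subset C$ satisfy $C\cap(Z+\kappa\rho B)\subset N$, with $\omega\ge\alpha$ on $N$. Suppose that $V\subset\Pi$, that $g:N\times V\to\mathbb R^m$ is Lipschitz, and that each $g(\cdot,p)-D$ has Lipschitz constant at most $\alpha/(4\kappa)$ on $N$.*

*Then for $(x,p)\in Z\times V$ with $|g(x,p)|\le\alpha\rho/2$, each of the equations*

$$g(\Xi_z(x),p)=0,\qquad g(\Xi_z^{-1}(x),p)=0$$

*has exactly one solution $z\in\rho B$. Each solution is a Lipschitz function of such pairs $(x,p)$, and satisfies $|z|\le2|g(x,p)|/\alpha$.*

**PROOF:**

All the points $\Xi_z^{\pm1}(x)$ lie in $N$. Put $\tilde g=g(\cdot,p)-D$ and $y_z=\Xi_z^{-1}(x)$. By (1.2),

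$$g(\Xi_z(x),p)=\omega(x)z+\{Dx+\tilde g(\Xi_z(x))\},$$

$$g(y_z,p)=-\omega(x)z+\{Dx+\tilde g(y_z)+[\omega(x)-\omega(y_z)]z\}.$$

As functions of $z\in\rho B$, the terms containing $\tilde g$ have Lipschitz constant at most $\alpha/4$. The term $[\omega(x)-\omega(y_z)]z$ has Lipschitz constant at most $2\kappa^2\rho\le\alpha/4$. So the left side of either equation has the form

$$\phi_{x,p}(z)=\pm\omega(x)z+w(z),$$

where $w$ is $\frac\alpha2$-Lipschitz and $w(0)=g(x,p)$. The map $z\mapsto\mp w(z)/\omega(x)$ is a contraction of $\rho B$ into itself, which gives existence and uniqueness.

We also have $|\phi_{x,p}(z)-\phi_{x,p}(z')|\ge\frac\alpha2|z-z'|$. Taking $z'=0$ gives the bound on $|z|$. If $z$ and $z'$ are the solutions for $(x,p)$ and $(x',p')$, the same inequality gives

$$\tfrac\alpha2|z-z'|\le|\phi_{x,p}(z')-\phi_{x',p'}(z')|\le\operatorname{Lip}(g)\,(\kappa\|x-x'\|+\|p-p'\|).\qquad∎$$

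We return to (0.1), with $D=h_x(x_0,p_0)$. Its *right-hand-side family* is the system $h(x,p_0)-b=0$, $x\in C\cap\Omega$, with parameter $b$ near $0$ in $\mathbb R^m$.

**THEOREM 2.2:**

*Let $C$ be of type I or type II, and let $x_0\in F(p_0)$ be regular. Then there are open neighborhoods $U$ of the origin, $V$ of $p_0$ and $W$ of $x_0$, and Lipschitz maps*

$$\psi:(U\cap\Lambda)\times V\to C,\qquad\theta:W\cap C\to\Lambda,$$

*with the following properties.*

*i) For each $p\in V$, the map $\psi_p=\psi(\cdot,p)$ is a bijection of $U\cap\Lambda$ onto $W\cap F(p)$, and its inverse is the restriction of $\theta$.*

*ii) For some constant $c$, $\ \|\psi(y,p)-x_0-y\|\le c\,|h(x_0+y,p)|$.*

*Conversely, for any closed convex $C$, if such maps exist for the right-hand-side family then $x_0$ is regular.*

**PROOF:**

Proposition 1.2 or 1.4 provides a $D$-motion with $\alpha:=\omega(x_0)/2>0$. Choose $\eta>0$ and an open ball $V$ about $p_0$ such that, on $(x_0+2\eta B)\times V$, the function $h$ is defined and Lipschitz and $\|h_x-D\|\le\alpha/(4\kappa)$. We may also require that $\omega\ge\alpha$ on $N=C\cap(x_0+2\eta B)$. Put $Z=C\cap(x_0+\eta B)$, and decrease $\rho$ until $\kappa\rho\le\eta$ and $8\kappa^2\rho\le\alpha$. Lemma 2.1 then applies both to $h$ and to $g_0(x)=D(x-x_0)$.

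Let $W_0$ be an open ball about $x_0$, of radius at most $\eta$, on which $|g_0|\le\alpha\rho/2$. For $x\in W_0\cap C$ define

$$\theta(x)=\Xi_z^{-1}(x)-x_0,\qquad\text{where }g_0(\Xi_z^{-1}(x))=0. \tag{2.1}$$

This is a Lipschitz map into $\Lambda$, and $\theta(x_0)=0$. For $y\in\Lambda$ near $0$ and $p$ near $p_0$ define

$$\psi(y,p)=\Xi_z(x_0+y),\qquad\text{where }h(\Xi_z(x_0+y),p)=0. \tag{2.2}$$

This map is Lipschitz, and it satisfies (ii) with $c=2\kappa/\alpha$. Choose $U$ and shrink $V$ so that $\psi$ is defined on $(U\cap\Lambda)\times V$ and has values in $W_0$. Since $\theta$ is continuous, there is an open set $W\subset W_0$ with $W\cap C=\theta^{-1}(U)$.

Let $y\in U\cap\Lambda$ and $x=\psi(y,p)$. The vector $z$ of (2.2) also solves the equation in (2.1). By uniqueness $\theta(x)=y$, and so $x\in W\cap F(p)$. In the other direction, let $x\in W\cap F(p)$ and $y=\theta(x)\in U\cap\Lambda$. The vector $z$ of (2.1) solves the equation in (2.2), so $x=\psi(y,p)$. This proves (i).

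For the converse, put $x_b=\psi(0,b)\in C$. Then $\|x_b-x_0\|\le c|b|$ and $h(x_b,p_0)=b$, whence $D(x_b-x_0)=b+o(|b|)$. Taking for $b$ a small positive multiple of a given $\lambda\ne0$ verifies (1.1). ∎

Two further features of Robinson's coordinates survive here. The inverse $\theta$ does not depend on $p$, and by (ii) we have $\psi(y,p_0)=x_0+y+o(\|y\|)$.

The proof used nothing about $C$ except a motion with positive speed at $x_0$. The theorem therefore extends to the product of a set of either type with any closed convex set, provided that regularity holds with the second variable frozen. Through slack variables, this admits finitely many active inequality constraints over a set of type II, if the point is regular when they are treated as equations. We do not know whether that proviso can be dropped.

For general convex sets in Hilbert space the theorem is false. In $\mathbb R^2\times\ell^2$ take

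$$C=\{(a,s,w)\mid |a|\le s,\ |w_j|\le2^{-j}s\text{ for all }j\},\qquad h(a,s,w,p)=a-p .$$

The origin is regular for $p_0=0$, and $\Lambda$ is a cone whose closed bounded subsets are compact. Suppose that, for some $p\ne0$, a map $\psi_p$ of $U\cap\Lambda$ onto $W\cap F(p)$ were bi-Lipschitz with constant $\kappa$. The point $\psi_p(0)=(p,s,w)$ has $s>0$. Given $J$, and then a small $\varepsilon>0$, we can change any one of $w_1,\dots,w_J$ by $\varepsilon$, with a suitable sign, and remain in $W\cap F(p)$. The preimages of these $J$ points, divided by $\varepsilon$, lie in $\Lambda\cap\kappa B$ at mutual distances at least $\sqrt2/\kappa$. As $J$ is arbitrary, this contradicts compactness.

We now ask when the coordinates can be smooth. Let $A$ be the closed affine hull of $C$, put $M=A-x_0$ and $K=M\cap\ker D$, and assume $D(M)=\mathbb R^m$. Call (0.1) *$C^r$ trivial* at $(x_0,p_0)$ if there are open neighborhoods $U$ of $0$ in $K$, $V$ of $p_0$, and $W$ of $x_0$ in $A$, and a $C^r$ map $\psi:U\times V\to W$ with $\psi(0,p_0)=x_0$, such that each $\psi_p$ is a $C^r$ diffeomorphism of $U$ onto the manifold $\{x\in W\mid h(x,p)=0\}$ and takes $U\cap\Lambda$ onto $W\cap F(p)$. This is what the construction in [12] provides. The criterion below is elementary. The idea of using isotopies that preserve a fixed set is familiar in singularity theory; see [3].

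**THEOREM 2.3:**

*Let $C$ be any closed convex set in $X$, let $x_0\in C$, and suppose $D(M)=\mathbb R^m$. The following are equivalent.*

*a. There is a $C^r$ map $\Xi$ from a neighborhood of $(x_0,0)$ in $A\times\mathbb R^m$ into $A$, such that $\Xi(x,0)=x$, $\ \Xi(x,z)\in C$ exactly when $x\in C$, and $D\,\partial_z\Xi(x_0,0)$ is nonsingular.*

*b. Every $C^r$ system (0.1) with $h(x_0,p_0)=0$ and $h_x(x_0,p_0)=D$ is $C^r$ trivial at $(x_0,p_0)$.*

*c. The right-hand-side family of one such system is $C^r$ trivial at $(x_0,0)$.*

**PROOF:**

Assume (a). The map $P(y,z)=\Xi(x_0+y,z)$, from $K\times\mathbb R^m$ to $A$, has an invertible derivative at the origin. So it is a local $C^r$ diffeomorphism, and $P(y,z)\in C$ exactly when $y\in\Lambda$. By the implicit-function theorem, on a small product neighborhood $U\times Z\times V$ the solutions of $h(P(y,z),p)=0$ form the graph of a $C^r$ function $z(y,p)$ on $U\times V$. Taking $W=P(U\times Z)$ and $\psi(y,p)=P(y,z(y,p))$ gives (b).

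Clearly (b) implies (c). Under (c), $\partial_y\psi(0,0)$ is an automorphism of $K$ and $D\,\partial_b\psi(0,0)=I$. Hence $\psi$ is a local $C^r$ diffeomorphism from $K\times\mathbb R^m$ to $A$, and $\psi(y,b)\in C$ exactly when $y\in\Lambda$. Then $\Xi(x,z)=\psi(\psi^{-1}(x)+(0,z))$ satisfies (a). ∎

Robinson's theorem is the case in which $\Xi$ is translation along $L$. In general, (a) makes $\Xi(x_0,\pm z)$ lie in $C$ for small $z$, so it implies

$$D[\operatorname{lin}T_C(x_0)]=\mathbb R^m, \tag{2.3}$$

where $\operatorname{lin}T_C(x_0)$ is the largest subspace in the tangent cone. For polyhedral $C\subset\mathbb R^n$, (2.3) is equivalent to nondegeneracy [12, Prop. 1.2]. At every degenerate regular point of such a set, therefore, the right-hand-side family has the Lipschitz coordinates of Theorem 2.2 but is not $C^1$ trivial. In $L^q$ the answer depends on whether the bounds are one-sided or two-sided.

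**PROPOSITION 2.4:**

*Let $C$ be of type II with $d=1$, let $x_0\in C$, and let $D$ be surjective.*

*a. If $S=[0,\infty)$, the conditions of Theorem 2.3 are equivalent to (2.3).*

*b. If $S=[0,1]$, they never hold, even for $r=1$.*

**PROOF:**

In both cases $A=X$. In (a), $\operatorname{lin}T_C(x_0)$ consists of the functions that vanish where $x_0$ does. The products $\phi x_0$, with $\phi$ bounded, form a dense subspace of it. Under (2.3) there are thus bounded $\phi_1,\dots,\phi_m$ for which the vectors $D(\phi_ix_0)$ are independent, and we take $\Xi(x,z)=(1+\sum_iz_i\phi_i)x$.

For (b), suppose that $\Xi$ is as in Theorem 2.3(a). Restrict $(x,z)$ to a product neighborhood on which $\|\partial_x\Xi-I\|\le\frac13$, and fix $z$. Let $x\in C$ and $x'=\Xi(x,z)$. The operator $Q=[\partial_x\Xi(x,z)]^{-1}$ maps $T_C(x')$ onto $T_C(x)$, and $\|Q-I\|\le\frac12$. Put $E=\{t\mid x(t)=0<x'(t)\}$. Then $-1_E\in T_C(x')$, so $Q(-1_E)\ge0$ on $E$. This gives $\|1_E\|\le\|(Q-I)1_E\|$, so $E$ is null. The upper bound is treated in the same way. Thus $v(x):=\Xi(x,z)-x$ vanishes almost everywhere on the set where $x$ equals $0$ or $1$.

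Suppose that $|v(x_0)|\ge\eta>0$ on a set of positive measure. Choose $a$ in the essential range of $x_0$ on that set. Choose subsets $E_j$ of the set, with positive measures tending to zero, on which $|x_0-a|\le1/j$. Let $x_j^0$ and $x_j^1$ be obtained from $x_0$ by changing its values on $E_j$ to $0$ and to $1$. Both are within $\|1_{E_j}\|$ of $x_0$, and

$$\|(1-a)x_j^0+ax_j^1-x_0\|\le\|1_{E_j}\|/j .$$

Since $v$ is Fréchet differentiable at $x_0$,

$$(1-a)v(x_j^0)+a\,v(x_j^1)=v(x_0)+o(\|1_{E_j}\|).$$

The left side vanishes on $E_j$, so $\eta\|1_{E_j}\|=o(\|1_{E_j}\|)$, which is impossible. Hence $\Xi(x_0,z)=x_0$ for all small $z$. This contradicts the nonsingularity of $D\,\partial_z\Xi(x_0,0)$. ∎

## 3. Application to bounded controls.

We now compare entire feasible sets, when $C$ is of type II and $S$ is compact. Such a set $C$ is weakly compact. However, the speed found in Proposition 1.4 need not be positive on any weak neighborhood of $x_0$, because such a neighborhood contains rapidly oscillating functions. We need a finite stock of ways to link instants, at least one of which works for each pattern of oscillation. The next lemma, whose proof is in the appendix, supplies it.

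**LEMMA 3.1:**

*For each positive integer $k$ and each $\beta\in(0,1]$ there are $\beta'>0$ and a finite set $\mathcal G$ of isomorphisms of $[0,1]$ onto itself with the following property. Whenever $E_1,\dots,E_k\subset[0,1]$ have measure at least $\beta$, there are $\pi_1,\dots,\pi_k\in\mathcal G$ with $\mu(\bigcap_i\pi_i^{-1}E_i)\ge\beta'$.*

**PROPOSITION 3.2:**

*Let $C$ be of type II with $S$ compact, let $D:X\to\mathbb R^m$ be bounded and linear, and let $\gamma>0$. Then there are $\alpha>0$ and finitely many $D$-motions of $C$ such that, at each point of*

$$C_\gamma=\{x\in C\mid D(C-x)\supset\gamma B\},$$

*at least one of them has speed at least $\alpha$.*

**PROOF:**

We may assume that $C_\gamma$ is nonempty, so that $S$ has diameter $\delta>0$. For a unit vector $\lambda$, a matrix $G'$ and $u\in S$, put

$$\Gamma_\lambda(G',u)=\max_{v\in S}\langle\lambda,G'(v-u)\rangle .$$

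This number lies in $[0,\delta|G'|]$ and is $\delta|G'|$-Lipschitz in $\lambda$. For $x\in C_\gamma$ we have $\int_0^1\Gamma_\lambda(G(t),x(t))\,dt\ge\gamma$. Choose $b>0$ with $\delta\int_{\{|G|>b\}}|G|\le\gamma/4$, and consider the compact sets

$$Q_\lambda=\{(G',u)\mid |G'|\le b,\ u\in S,\ \Gamma_\lambda(G',u)\ge\gamma/2\}.$$

The instants at which $(G(t),x(t))\notin Q_\lambda$ contribute at most $3\gamma/4$ to the integral of $\Gamma_\lambda$. Therefore

$$\mu\{t\mid(G(t),x(t))\in Q_\lambda\}\ge\beta_0:=\frac{\gamma}{4\delta b}\qquad(x\in C_\gamma). \tag{3.1}$$

Choose unit vectors $\lambda_1,\dots,\lambda_k$ such that every unit vector is within $\beta_0$ of one of them. If $|\lambda-\lambda_i|\le\beta_0$, then $\Gamma_\lambda\ge\gamma/4$ on $Q_{\lambda_i}$. By (1.4), every list in $\mathcal Q=Q_{\lambda_1}\times\dots\times Q_{\lambda_k}$ is regular.

Measure distances between pairs, and between lists, by the largest distance between corresponding components. The compact set $\mathcal Q$ is covered by the open balls of radius $\varepsilon(\ell)/2$ about the members $\ell$ of some finite set $\mathcal L\subset\mathcal Q$. Partition each $Q_{\lambda_i}$ into finitely many Borel cells, say at most $l$, whose diameters do not exceed the least of these radii. Put $\beta=\beta_0/(2l)$, and take $\mathcal G$ and $\beta'$ from Lemma 3.1. Divide $[0,1]$ into $J\ge k/\beta$ equal intervals. None of these choices depends on $x$.

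Now let $x\in C_\gamma$. By (3.1), for each $i$ some cell of $Q_{\lambda_i}$ contains $(G(t),x(t))$ for a set of $t$ of measure at least $2\beta$. The product of these cells lies within $\varepsilon(\ell)$ of some $\ell\in\mathcal L$. For that list, $\mu(T_i(x))\ge2\beta$ for every $i$.

It follows that $T_i(x)$ fills at least the fraction $\beta$ of at least $\beta J\ge k$ of the $J$ intervals. So we can choose distinct intervals $I_1,\dots,I_k$ such that $T_i(x)$ fills at least that fraction of $I_i$. Let $a_i$ be the increasing affine map of $[0,1]$ onto $I_i$. Apply Lemma 3.1 to the sets $a_i^{-1}T_i(x)$ to obtain $\pi_1,\dots,\pi_k$, and put

$$\tau_i(t)=a_i(\pi_i(Jt)),\qquad t\in[0,1/J].$$

Each $\tau_i$ is an isomorphism onto $I_i$, and $\mu(\bigcap_i\tau_i^{-1}T_i(x))\ge\beta'/J$. The motion given by Lemma 1.3 has speed at least $\alpha=\beta'/(2J)$ at $x$. It is determined by $\ell$, the intervals $I_i$ and the maps $\pi_i$, and for these there are only finitely many possibilities. ∎

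The remaining step is to combine the motions. We do this by changing the equation on one patch at a time, as is customary in proving that proper topological submersions are bundles; compare [15].

**THEOREM 3.3:**

*Let $C\subset\Omega$ be either a compact convex set in $\mathbb R^n$ or a set of type II with $S$ compact. Suppose that $h$ and its derivative $h'$ are continuous on $C\times\Pi$ when $C$ has the weak topology and the values have the norm topology. Suppose also that every point of $F(p_0)$ is regular.*

*Then there are a neighborhood $V$ of $p_0$ and bijections $\Psi_p:F(p_0)\to F(p)$, for $p\in V$, such that $\Psi_{p_0}$ is the identity and both $\Psi_p(x)$ and $\Psi_p^{-1}(x)$ are Lipschitz functions of $(x,p)$ on their domains.*

**PROOF:**

Put $\Delta_p=h(\cdot,p)-h(\cdot,p_0)$. Since $C$ is weakly compact and convex, both the supremum norm and the Lipschitz constant of $\Delta_p$ on $C$ tend to zero as $p\to p_0$. For the same reason $h$ is Lipschitz on $C\times V$ for a small ball $V$ about $p_0$.

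Fix $\bar x\in F(p_0)$, put $D=h_x(\bar x,p_0)$, and choose $\gamma>0$ with $D(C-\bar x)\supset2\gamma B$. Every $x\in C$ with $|D(x-\bar x)|<\gamma$ belongs to $C_\gamma$. So Proposition 3.2, or Proposition 1.2 in the finite-dimensional case, gives $\alpha>0$ and finitely many $D$-motions whose largest speed is at least $3\alpha$ throughout a weak neighborhood of $\bar x$ in $C$. Let $\kappa$ be a constant common to these motions.

Choose a weakly continuous seminorm $\nu$ such that the convex set

$$O=\{x\in C\mid\nu(x-\bar x)<3\}$$

lies in that neighborhood and $\|h_x(\cdot,p_0)-D\|\le\alpha/(8\kappa)$ on $O$. Then $h(\cdot,p_0)-D$ has Lipschitz constant at most $\alpha/(8\kappa)$ on $O$. To each of the motions, with speed $\omega$, attach the set $N=\{x\in O\mid\omega(x)\ge\alpha\}$ and the Lipschitz function

$$f(x)=\max\big\{0,\ \min\{1,\ 2-\nu(x-\bar x),\ \omega(x)/\alpha-2\}\big\},\qquad x\in C .$$

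For some $\eta>0$, every point of $C$ within $2\eta$ of $\{f>0\}$ lies in $N$. Let $Z$ be the set of points of $C$ within $\eta$ of $\{f>0\}$. Decrease $\rho$ until $\kappa\rho\le\eta$ and $8\kappa^2\rho\le\alpha$. We call these data a *patch*. Wherever $\nu(x-\bar x)<1$, one of the patches belonging to $\bar x$ has $f(x)=1$.

Finitely many of the weakly open sets $\{x\mid\nu(x-\bar x)<1\}$ cover the weakly compact set $F(p_0)$. Let $O^*$ be their union. On $C\setminus O^*$ the function $|h(\cdot,p_0)|$ has a positive lower bound. Number all the corresponding patches $1,\dots,J$, and put

$$g_0(x,p)=h(x,p_0),\qquad g_j(x,p)=h(x,p_0)+\max\{f_1(x),\dots,f_j(x)\}\,\Delta_p(x).$$

These functions are Lipschitz on $C\times V$, and $g_j=g_{j-1}$ wherever $f_j=0$. Let $F_j(p)$ be the zero set of $g_j(\cdot,p)$ in $C$, so that $F_0(p)=F(p_0)$.

Shrink $V$ so that, with the data of the $j$th patch, both $g_{j-1}$ and $g_j$ satisfy the hypotheses of Lemma 2.1 and $|\Delta_p|\le\alpha\rho/2$ on $C$. By the first paragraph this can be done for all $j$ at once. Shrink it further so that neither $g_J(\cdot,p)$ nor $h(\cdot,p)$ vanishes on $C\setminus O^*$. As these two functions agree on $C\cap O^*$, we then have $F_J(p)=F(p)$.

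It is now enough to map $F_{j-1}(p)$ onto $F_j(p)$. We use the $j$th patch. For $x\in F_{j-1}(p)\cap Z$, let $z$ be the solution of $g_j(\Xi_z(x),p)=0$ given by Lemma 2.1. For $x\in F_{j-1}(p)\setminus Z$, let $z=0$. In either case send $x$ to $\Xi_z(x)\in F_j(p)$.

By uniqueness, $z=0$ whenever $f_j(x)=0$ or $p=p_0$. Also, $z$ is Lipschitz in $(x,p)$. For two points of $Z$ this is part of the lemma. If one of the points is outside $Z$, then either both values of $z$ vanish, or the points are at least $\eta$ apart while the values differ by at most $\rho$.

The equation $g_{j-1}(\Xi_z^{-1}(x),p)=0$ defines in the same way a map from $F_j(p)$ to $F_{j-1}(p)$, Lipschitz in $(x,p)$. A point of either set at which $f_j=0$ belongs to both sets and is fixed by both maps. A point at which $f_j>0$ is sent into $Z$, where the same $z$ solves the equation defining the other map. By uniqueness the two maps are mutually inverse. Their composition over $j=1,\dots,J$ gives $\Psi_p$. ∎

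Regularity is again necessary for this conclusion to hold for the right-hand-side family, by the last paragraph of the proof of Theorem 2.2. In $\mathbb R^n$ the continuity hypothesis is automatic.

That hypothesis also holds for $h(x,p)=Dx-p$. Since $\operatorname{int}D(C)$ is connected, the sets $\{x\in C\mid Dx=p\}$ with $p\in\operatorname{int}D(C)$ are therefore all bi-Lipschitz equivalent. For instance, the functions with values in $[0,1]$ and mean $p$ form, up to this equivalence, the same subset of $L^q$ for every $p\in(0,1)$. Yet by Proposition 2.4 this family is nowhere $C^1$ trivial.

For a nonlinear example take $q=2$ and the control system

$$\dot\zeta=a_0(\zeta)+\sum_{i=1}^dx_i(t)\,a_i(\zeta),\qquad\zeta(0)=\zeta_0,\qquad x(t)\in S,$$

with $S$ compact and convex, and with smooth, compactly supported vector fields $a_i$ on $\mathbb R^m$. Let $h(x,p)=\zeta(1)-p$. The endpoint map is smooth, and weak convergence of the controls gives uniform convergence of the trajectories and of the kernels $G$ of its derivative; see [1, Ch. 8]. By (1.1), a control $x$ fails to be regular exactly when, for some $\lambda\ne0$, the value $x(t)$ maximizes $\langle\lambda,G(t)\,\cdot\,\rangle$ over $S$ for almost every $t$. This is the abnormal form of the maximum condition of [9]. If no such control reaches $p_0$, then the full sets of admissible controls reaching the targets near $p_0$ are bi-Lipschitz copies of one another, bang-bang controls included.

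## Appendix.

Here we prove Lemma 3.1. The use of automorphisms of the torus comes from Margulis's construction of expanders [8], and the estimate by means of disjoint sets of frequencies is a form of Powers's averaging argument [10].

**LEMMA 3.1:**

*For each positive integer $k$ and each $\beta\in(0,1]$ there are $\beta'>0$ and a finite set $\mathcal G$ of isomorphisms of $[0,1]$ onto itself with the following property. Whenever $E_1,\dots,E_k\subset[0,1]$ have measure at least $\beta$, there are $\pi_1,\dots,\pi_k\in\mathcal G$ with $\mu(\bigcap_i\pi_i^{-1}E_i)\ge\beta'$.*

**PROOF:**

As a measure space, $[0,1]$ is isomorphic to the torus $\mathbb R^2/\mathbb Z^2$, so we may work there. We first treat two sets $E,E'$ of measure at least $\beta$. Take an integer $J\ge16/\beta^4$. For $1\le j\le J$ put

$$L_j=\begin{pmatrix}3j&-9j^2-1\\1&-3j\end{pmatrix},\qquad P_j=\{(a,b)\in\mathbb Z^2\setminus\{0\}\mid |a-3jb|\le|b|\}.$$

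On $P_j$ we have $b\ne0$ and $|a/b-3j|\le1$, so these sets are pairwise disjoint. If $(a',b')=L_j(a,b)$, then $b'=a-3jb$ and $a'-3jb'=-b$. Hence $L_j$ maps every nonzero integer vector outside $P_j$ into $P_j$.

Since $\det L_j=1$, the transpose of $L_j$ induces a measure preserving bijection $\pi_j$ of the torus. Let $c$ and $c'$ be the sequences of Fourier coefficients of $1_E$ and $1_{E'}$. Each has $\ell^2$ norm at most one, and Parseval's identity gives

$$\mu(E\cap\pi_j^{-1}E')=\mu(E)\mu(E')+\sum_{n\in\mathbb Z^2\setminus\{0\}}c'(n)\,\overline{c(L_jn)} .$$

Let $s_j$ and $s'_j$ be the $\ell^2$ norms of the restrictions of $c$ and $c'$ to $P_j$. By the Cauchy–Schwarz inequality, the terms with $n\in P_j$ contribute at most $s'_j$ in absolute value. The others have $L_jn\in P_j$, and contribute at most $s_j$. Disjointness gives $\sum_j[s_j^2+(s'_j)^2]\le2$, so for some $j$ we have $s_j+s'_j\le2/\sqrt J\le\beta^2/2$. For this $j$,

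$$\mu(E\cap\pi_j^{-1}E')\ge\beta^2/2. \tag{A.1}$$

For $k$ sets, define $\beta_1=\beta$ and $\beta_{i+1}=\beta_i^2/2$. Let $\mathcal G$ consist of the identity together with the finite families just constructed for $\beta_1,\dots,\beta_{k-1}$. Use the identity for $E_1$. Suppose that maps have been chosen for $E_1,\dots,E_i$ so that the intersection of the preimages has measure at least $\beta_i$. Applying (A.1), with $\beta_i$ in place of $\beta$, to this intersection and to $E_{i+1}$ gives the next map. After $k-1$ steps we have the assertion, with $\beta'=\beta_k$. ∎

## REFERENCES

[1] A. Agrachev, D. Barilari and U. Boscain, *A Comprehensive Introduction to Sub-Riemannian Geometry*. Cambridge University Press, 2020.

[2] J.F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems*. Springer, 2000.

[3] J. Damon, "Deformations of sections of singularities and Gorenstein surface singularities," *Amer. J. Math.* 109 (1987) 695–721.

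[4] J. Guddat, H.Th. Jongen and J.-J. Rückmann, "On stability and stationary points in nonlinear optimization," *J. Austral. Math. Soc. Ser. B* 28 (1986) 36–56.

[5] H.Th. Jongen, F. Twilt and G.-W. Weber, "Semi-infinite optimization: structure and stability of the feasible set," *J. Optimization Theory Appl.* 72 (1992) 529–552.

[6] A.S. Lewis, A. Nicolae and T. Tian, "Local geometry of feasible regions via smooth paths," arXiv:2408.06984, 2024.

[7] A. Lytchak, "A note on subsets of positive reach," arXiv:2302.05157, 2023.

[8] G.A. Margulis, "Explicit constructions of concentrators," *Problems Inform. Transmission* 9 (1973) 325–332.

[9] L.S. Pontryagin, V.G. Boltyanskii, R.V. Gamkrelidze and E.F. Mishchenko, *The Mathematical Theory of Optimal Processes*. Interscience, 1962.

[10] R.T. Powers, "Simplicity of the C\*-algebra associated with the free group on two generators," *Duke Math. J.* 42 (1975) 151–156.

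[11] S.M. Robinson, "Stability theory for systems of inequalities, Part II: Differentiable nonlinear systems," *SIAM J. Numer. Anal.* 13 (1976) 497–513.

[12] S.M. Robinson, "Local structure of feasible sets in nonlinear programming, Part II: Nondegeneracy," IIASA Collaborative Paper CP-83-52, 1983; *Math. Programming Studies* 22 (1984) 217–230.

[13] S.M. Robinson, "Constraint nondegeneracy in variational analysis," *Math. Operations Res.* 28 (2003) 201–232.

[14] R.T. Rockafellar, "Clarke's tangent cones and the boundaries of closed sets in $\mathbb R^n$," *Nonlinear Anal.* 3 (1979) 145–154.

[15] L.C. Siebenmann, "Deformation of homeomorphisms on stratified sets," *Comment. Math. Helv.* 47 (1972) 123–163.
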